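# The Critical Clearance for Convex Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimmed density ratio estimation removes large-ratio outliers with one convex program, but its guarantee requires the exact proportion of inliers. We determine when a convex criterion can do without this number. The answer is a sharp threshold on the *clearance*, the gap in log density ratio between outliers and inliers. Suppose that the inlier proportion is at least $\nu_0$ and that the contaminated ratio is at most $R$ on the inliers. Then the threshold is
$$4\sin^2\theta,\qquad\text{where }4\theta\tan\theta=\log(R/\nu_0).$$
Below it, every symmetric, monotone, quasi-convex function of the fitted log ratios gives an inconsistent estimator, already with two features. Above it, an explicit convex criterion attains the clean-data rate $\sqrt{k\log d/n}$. The threshold increases to $4$ as $R/\nu_0\to\infty$.

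## 1 Introduction

Density ratio estimation (DRE) compares two distributions without estimating either one, and is used for change detection and importance weighting [2]. A few numerator points with very large ratios can dominate the fit. Liu, Takeda, Suzuki and Fukumizu [1] observed that discarding the largest fitted log ratios preserves convexity. Their analysis sets the retained fraction equal to the true inlier proportion $\nu$, and they leave the relaxation of this assumption open. Two situations make the question pressing.

**Unknown contamination.** An attacker who injects points does not report how many, and the trimmed estimator can deteriorate when $\nu$ is misspecified [3].

**Moderate outliers.** If all outliers exceed a known bound on the ratio, a fixed cutoff identifies them. An attacker can instead place them above the inliers but below that bound.

Earlier remedies avoid the need for $\nu$ in different ways. Relative DRE [4] changes the estimand. Thresholded DRE [5] is not convex for log-linear models. Weighted DRE [6, 7] is convex and allows contamination of both samples, but under heavy contamination it needs a weight function that is known in advance to be small on the outliers.

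Convex losses are known to lack robustness in classification and regression [8, 9, 10]. Those results concern sums of per-sample losses, and the trimmed criterion is not such a sum. In the positive direction, Yu et al. [11] proposed convex relaxations of clipped losses.

In this paper we find the exact clearance at which a convex criterion can dispense with $\nu$. The lower bound covers non-additive criteria, criteria that change with the sample size, and every $\ell_1$ penalty level. The matching upper bound uses the convex envelope of a clipped loss. Both proofs lead to the top eigenvalue of the kernel $e^{-|v-v'|/2}$ on an interval. In particular, it always suffices that outlier ratios exceed inlier ratios by a factor $e^4\approx54.6$, and no smaller factor suffices for all $R$.

Section 2 recalls the trimmed estimator. Section 3 defines the class of criteria and the new estimator, and Section 4 writes the latter as a convex program. Section 5 states the upper and lower bounds, and Section 6 concludes. Proofs are in the Appendix.

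## 2 Preliminary: Trimmed Density Ratio Estimation

For features $f(x)\in\mathbb R^d$ and a reference distribution $Q$, the model is
$$r(x;\delta)=\frac{\exp\langle\delta,f(x)\rangle}{\mathbb E_Q\exp\langle\delta,f\rangle}.$$
The true parameter $\delta^*$ has at most $k\ge1$ nonzero entries. Write $r=r(\cdot\,;\delta^*)$ and $dP=r\,dQ$.

**Setting:** We use the outlier setting of [1]. The sample $X_q$ consists of $n_q$ i.i.d. points from $Q$. The sample $X_p=G\cup B$ has $n_p$ points. The $\nu n_p$ inliers $G$ are i.i.d. from $P$ and independent of $X_q$. The outliers $B$ may depend on $G$ and $X_q$, and there may be none. They have *clearance* $\gamma\ge0$ if
$$\min_{x\in B}\log r(x)\ \ge\ \max_{x\in G}\log r(x)+\gamma .$$

Let $s(\delta)\in\mathbb R^{n_p}$ and $t(\delta)\in\mathbb R^{n_q}$ list the *scores* $\langle\delta,f(x)\rangle$ on $X_p$ and $X_q$. The trimmed estimator minimizes $F_\nu(s(\delta),t(\delta))+\lambda\|\delta\|_1$, where
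$$F_\nu(s,t)=-\frac1{n_p}\sum_{i\le\nu n_p}s_{(i)}+\nu\log\Big(\frac1{n_q}\sum_je^{t_j}\Big)\tag{1}$$
and $s_{(1)}\le s_{(2)}\le\cdots$.

**Remark:** Theorem 2 of [1] assumes the exact $\nu$, $n_q=\Omega(|G|^2)$, and $\gamma\ge3C_{\rm lip}\rho$. Here $\rho$ is the radius of an $\ell_1$ ball containing $\delta^*$, and $C_{\rm lip}$ is a Lipschitz constant of the log ratio in $\delta$, uniform in $x$. Read literally, these conditions leave no room for outliers: comparing $\delta^*$ with $0$ bounds every clearance by $2C_{\rm lip}\rho$. Proposition 2 below shows that their estimator needs no positive clearance when $\nu$ is known.

## 3 Trimming without the Inlier Proportion

### 3.1 Score Criteria

**Definition 1.** A *score criterion* is a function $F:\mathbb R^{n_p}\times\mathbb R^{n_q}\to\mathbb R$ with two properties:

- it is invariant under permutations of $s$ and under permutations of $t$;
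- it is nonincreasing in each $s_i$ and nondecreasing in each $t_j$.

Its estimator is
$$\hat\delta\in\arg\min_\delta\ F(s(\delta),t(\delta))+\lambda\|\delta\|_1.\tag{2}$$
The criterion is *quasi-convex* if its sublevel sets are convex.

Convex examples include (1) with any retained fraction, the thresholded and symmetrized objectives of [1], logistic and exponential losses with a fitted intercept, and convex pairwise ranking losses.

In place of the exact $\nu$, we assume two known bounds $0<\nu_0<1$ and $R>\nu_0$.

**Assumption 1.** $\nu\ge\nu_0$, and $\nu\,r(x)\le R$ for $Q$-almost every $x$.

The function $\nu r$ is the ratio of the contaminated numerator distribution to $Q$, away from the outliers. Put
$$L=\log(R/\nu_0),\qquad u(x)=\log\big(\nu r(x)/\nu_0\big).$$
We call $u(x)$ the *level* of $x$. Inliers and reference points have level at most $L$.

### 3.2 The Critical Clearance

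For $L>0$, let $\theta\in(0,\pi/2)$ solve $4\theta\tan\theta=L$, and define
$$\Gamma(L)=4\sin^2\theta,\qquad \varphi_L(v)=\cos\big(\theta(2v/L-1)\big)\quad(0\le v\le L).$$
The function $\Gamma$ is continuous and increasing, and $\Gamma(L)<\min(L,4)$.

| $L$ | 1 | 2 | 4 | 8 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\Gamma(L)$ | 0.85 | 1.48 | 2.30 | 3.10 | 3.74 | 4 |

The following computation is classical. It gives the first Karhunen–Loève mode of the Ornstein–Uhlenbeck process.

**Lemma 1.** The function $\varphi_L$ is positive, $\varphi_L'/\varphi_L$ decreases strictly from $1/2$ to $-1/2$, and
$$\int_0^Le^{-|v-v'|/2}\varphi_L(v')\,dv'=\Gamma(L)\varphi_L(v)\qquad(0\le v\le L).\tag{3}$$

### 3.3 The Envelope Criterion

Let $\gamma>\Gamma(L)$. Choose $L'>L$ and a mesh $h>0$, with $L/h$ an integer, such that
$$\gamma':=\gamma-h\ >\ \Gamma':=\Gamma(L').$$
Define the weight
$$w(v)=\begin{cases}\varphi_{L'}(0),&v<0,\\ e^{-v/2}\varphi_{L'}(v),&0\le v\le L',\\0,&v>L',\end{cases}$$
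and put
$$\sigma(v)=e^vw(v),\qquad a(v)=\int_v^\infty w,\qquad b(v)=\int_{-\infty}^v\sigma .$$
We use $\sigma$ and $b$ only on $(-\infty,L']$. By Lemma 1, $w$ is nonincreasing and $\sigma'>0$ on $(-\infty,L')$. Hence $a$ and $b$ are convex. The relation $b'=-e^va'$ is the usual condition for a proper loss for the log ratio [9, 12]. Identity (3), multiplied by $e^{-v/2}$, becomes
$$a(v)+e^{-v}\big(b(v)-b(0)\big)=\Gamma'\,w(v)\qquad(0\le v\le L').\tag{4}$$

Let $M\in\mathcal M=\{0,h,\dots,L\}$ be a guess for the largest inlier level. With $\bar\sigma=\sigma(L')$, set
$$a_M(s)=a(s)\mathbf 1\{s<M+\gamma'\},\qquad b_M(t)=b(\min(t,M))+\bar\sigma\,(t-M)_+,$$
$$\Phi_M(s,t)=\frac1{n_p}\sum_ia_M(s_i)+\frac{\nu_0}{n_q}\sum_jb_M(t_j).$$
Thus $\Phi_M$ discards numerator points that score well above the guess, and charges extra for reference points that score above it.

Let $\Psi_{\rm env}$ be the largest convex function below $\min_M\Phi_M$. The *envelope criterion* is
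$$F_{\rm env}(s,t)=\inf_{\delta_0\in\mathbb R}\Psi_{\rm env}(s+\delta_0,t+\delta_0),\tag{5}$$
where $\delta_0$ is added to every coordinate. It depends on $\nu_0$, $R$ and $\gamma$, but not on $\nu$.

## 4 Optimization

Let $\bar\Phi_M$ be $\Phi_M$ with $a_M$ replaced by its one-dimensional convex envelope. The standard formula for the convex hull of several functions [15] gives the following.

**Proposition 1.** $F_{\rm env}$ is a convex score criterion, and
$$\Psi_{\rm env}(z)=\inf\Big\{\sum_{M\in\mathcal M}\mu_M\bar\Phi_M(z^M/\mu_M):\ \mu_M>0,\ \sum_M\mu_M=1,\ \sum_Mz^M=z\Big\}.\tag{6}$$

The objective in (6) is jointly convex. For fixed $\nu_0,R,\gamma$, problem (2) is therefore one convex program with $O(n_p+n_q)$ auxiliary variables.

## 5 Estimation Consistency in High-dimensional Settings

**Notations:** Let $n=\min(n_p,n_q)$, and let $\zeta\ge\log(2d)$ be a confidence parameter. The levels of the points of $X_p$ and $X_q$ are $u_i$ and $u_j$, and $\mathbf u$ is the vector of all of them. The Huber function is $H(x)=x^2$ for $|x|\le1$ and $H(x)=2|x|-1$ otherwise. Positive constants $c,C$ may change from line to line. They never depend on $n_p,n_q,d,k,\zeta$ or $\nu$.

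**Assumption 2.** For some $\kappa\in(0,1]$, we have $r\ge\kappa$ and $\|f-\mathbb E_Qf\|_\infty\le1/\kappa$ almost surely under $Q$. For every unit vector $v$,
$$\mathbb E_Q\langle v,f-\mathbb E_Qf\rangle^2\ge\kappa,\qquad \mathbb E_Q\langle v,f-\mathbb E_Qf\rangle^4\le1/\kappa .$$

No bound is placed on the features of the outliers.

### 5.1 A Base Theorem

For a fixed bounded function $w$, define
$$\ell_w(s,t)=-\frac1{n_p}\sum_{i\in G}w(u_i)(s_i-u_i)+\frac{\nu_0}{n_q}\sum_je^{u_j}w(u_j)(t_j-u_j).$$
The next theorem adapts the restricted strong convexity argument of [13].

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $\Psi$ be finite and lower semicontinuous, and put $F(s,t)=\inf_{\delta_0}\Psi(s+\delta_0,t+\delta_0)$. Suppose that, with probability at least $1-C_1e^{-\zeta}$, all vectors $(s,t)=(s(\delta)+\delta_0,t(\delta)+\delta_0)$ satisfy
$$\Psi(s,t)-\Psi(\mathbf u)\ \ge\ \ell_w(s,t)+\frac{c_1}{n_q}\sum_jH(t_j-u_j)-\frac{C_1\zeta}n.\tag{7}$$
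Then there are constants $C_0,C$, depending only on $\nu_0,R,\kappa,c_1,C_1$ and $\sup|w|$, with the following property. If $n\ge Ck\zeta$ and $\lambda=C_0\sqrt{\zeta/n}$, then with probability at least $1-Ce^{-\zeta}$ problem (2) has a solution, and every solution satisfies
$$\|\hat\delta-\delta^*\|_2\le C\sqrt{k\zeta/n}.\tag{8}$$

### 5.2 Consistency above the Critical Clearance

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the outliers have clearance $\gamma>\Gamma(L)$. Then the conclusion of Theorem 1 holds for $F_{\rm env}$, with constants depending only on $\nu_0,R,\gamma,\kappa$.

With $\zeta$ of order $\log d$, the error is $O(\sqrt{k\log d/n})$. The bound has no contamination term, and the outliers may form a majority of $X_p$.

### 5.3 Inconsistency below the Critical Clearance

The next theorem is our main result. An *instance* specifies $Q$, $f$, $\delta^*$ and, for each $n_p$, the number and location of the outliers.

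**Theorem 3.** Let $0\le\gamma<\Gamma(L)$. There are constants $c,C,\kappa,n_0>0$ and a finite family of instances with $d=2$ and $\delta^*=(1,0)$ such that the following holds whenever $n\ge n_0$.

Every instance has clearance $\gamma$ and satisfies Assumptions 1 and 2. For every quasi-convex score criterion $F$, there is an instance in the family on which, with probability at least $1-Ce^{-cn}$, for all $\lambda\ge0$,
$$\text{problem (2) has no solution, or has a solution with }\|\hat\delta-\delta^*\|_2>c .$$

The family and the constants do not depend on $F$. Hence $F$ may be redesigned for every sample size, and $\lambda$ may be chosen from the data. Failure has to be stated in terms of *some* solution, because $\delta^*$ is itself a solution when $F\equiv0$ and $\lambda=0$.

The proof builds a family in which each instance has a wrong fit that is at least as good as a mixture of the correct fits of other instances. The criterion must then fail on the instance where its fitted value is largest. This use of a finite cycle is inspired by Afriat's revealed preference argument [14].

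**Remark:** For any $\xi>0$, the hard instances can be chosen with $\nu\in[\nu_0,\nu_0+\xi]$. Knowing that $\nu$ lies in an arbitrarily short interval above $\nu_0$ therefore does not lower the threshold.

**Remark:** One may prefer the assumptions $\nu\ge\nu_0$ and $r\le C_r$, with $C_r>1$. Theorems 2 and 3 then place the threshold between $\Gamma(\log C_r)$ and $\Gamma(\log(C_r/\nu_0))$. Both tend to $4$ as $C_r\to\infty$, however small the allowed contamination $1-\nu_0$ is.

### 5.4 Consistency with a Known Proportion or without Convexity

The threshold disappears if either restriction is removed.

**Proposition 2.** Let Assumptions 1 and 2 hold.

1. For every $\gamma\ge0$, the trimmed criterion (1) with the true $\nu$ satisfies the conclusion of Theorem 1.
2. For every $\gamma>0$, some score criterion that does not depend on $\nu$, and is not required to be quasi-convex, satisfies that conclusion whenever $\zeta\ge d\log n$.

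## 6 Conclusion

A single convex criterion can remove an unknown number of large-ratio outliers when their clearance exceeds $\Gamma(L)$, and cannot when it is smaller. This settles how far the known-proportion assumption of [1] can be relaxed for convex score criteria, except at the boundary $\gamma=\Gamma(L)$.

The lower bound does not apply to procedures that first select a criterion from the data, or that use the features other than through the scores. We have not optimized the constants, which deteriorate as $\gamma$ approaches $\Gamma(L)$.

## Appendix

### A.1 Proof of Lemma 1

Put $\varphi=\varphi_L$ and $\omega=2\theta/L$. Then $\omega\tan\theta=1/2$, $\varphi''=-\omega^2\varphi$ and $\Gamma(L)=1/(\tfrac14+\omega^2)$. We have $\varphi\ge\cos\theta>0$. The ratio $\varphi'/\varphi=-\omega\tan(\omega v-\theta)$ decreases strictly from $1/2$ to $-1/2$.

Differentiation and these boundary values give
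$$\int_0^ve^{x/2}\varphi(x)\,dx=\Gamma(L)\,e^{v/2}\big(\tfrac12\varphi(v)-\varphi'(v)\big),$$
$$\int_v^Le^{-x/2}\varphi(x)\,dx=\Gamma(L)\,e^{-v/2}\big(\tfrac12\varphi(v)+\varphi'(v)\big).$$
Multiply the first identity by $e^{-v/2}$, the second by $e^{v/2}$, and add. ∎

### A.2 Proof of Proposition 1

The function $\Phi=\min_M\Phi_M$ is finite, nonnegative, symmetric and monotone in the sense of Definition 1. Its envelope inherits these properties. For example, if $\Phi(\cdot+e)\le\Phi$ for a vector $e$, then $\Psi_{\rm env}(\cdot+e)$ is a convex minorant of $\Phi$, so it is at most $\Psi_{\rm env}$. The infimum in (5) preserves these properties and convexity.

The envelope of a separable sum is the sum of the envelopes, as one sees by conjugating twice. Hence $\Psi_{\rm env}$ is also the envelope of $\min_M\bar\Phi_M$.

The right side of (6) is convex, being a partial minimum of a sum of perspective functions. By Jensen's inequality it dominates every convex minorant of $\min_M\bar\Phi_M$. Taking $z^M=\mu_Mz$ and letting $\mu$ tend to a vertex shows that it is at most each $\bar\Phi_M$. ∎

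### A.3 Proof of Theorem 1

For every bounded $g$, the definition of the level gives
$$\mathbb E\,\frac1{n_p}\sum_{x\in G}g(x)=\nu_0\,\mathbb E_Q[e^ug].\tag{9}$$
Let $\tilde f=(f-\mathbb E_Qf,1)$. Write the shifted scores as $u+\langle v,\tilde f\rangle$, where $v\in\mathbb R^{d+1}$ has first $d$ coordinates $\delta-\delta^*$.

**The linear term.** We have $\ell_w=\langle\xi,v\rangle$, where $\mathbb E\xi=0$ by (9). Each coordinate of $\xi$ is a sum of independent terms, bounded by $C/n_p$ on $G$ and by $C/n_q$ on $X_q$. For $C_0$ large, Hoeffding's inequality and a union bound give $\|\xi\|_\infty\le\lambda/2$ with probability at least $1-e^{-\zeta}$.

**The curvature term.** For unit $v$, Assumption 2 gives $\mathbb E_Q\langle v,\tilde f\rangle^2\ge\kappa$ and $\mathbb E_Q\langle v,\tilde f\rangle^4\le8/\kappa$. Let $T=4/\kappa$ and $\psi(x)=\min(x^2,T^2)$. Since $\psi(x)\ge x^2-x^4/T^2$, we get $\mathbb E_Q\psi(\langle v,\tilde f\rangle)\ge\kappa/2$.

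The function $\psi$ is bounded and $2T$-Lipschitz, and $\psi(0)=0$. Consider the largest deviation of its empirical mean from its expectation, over unit $v$ with $\|v\|_1\le7\sqrt k$. By symmetrization and contraction [16], this has expectation at most
$$C\sqrt k\ \mathbb E\Big\|\frac1{n_q}\sum_j\epsilon_j\tilde f(x_j)\Big\|_\infty\le C\sqrt{k\zeta/n},$$
where the $\epsilon_j$ are independent signs. The bounded differences inequality adds at most $C\sqrt{\zeta/n}$, with probability at least $1-e^{-\zeta}$. For $n\ge Ck\zeta$, all these $v$ therefore satisfy
$$\frac1{n_q}\sum_j\psi(\langle v,\tilde f(x_j)\rangle)\ge\kappa/4.\tag{10}$$

**Localization.** By (7), the penalized objective at $v$, minus its value at $0$, is at least the convex function
$$Z(v)=\langle\xi,v\rangle+\frac{c_1}{n_q}\sum_jH(\langle v,\tilde f(x_j)\rangle)-\frac{C_1\zeta}n+\lambda(\|\delta\|_1-\|\delta^*\|_1).$$
Let $S$ consist of the support of $\delta^*$ and the last coordinate, so $|S|\le2k$. The first and last terms of $Z$ sum to at least
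$$\tfrac\lambda2\|v\|_1-2\lambda\|v_S\|_1\ \ge\ \tfrac\lambda2\|v\|_1-3\lambda\sqrt k\,\|v\|_2 .$$

Let $\|v\|_2=\varrho:=C_2\sqrt k\lambda$ for a large constant $C_2$. The condition $n\ge Ck\zeta$ lets us assume $T\varrho\le1$. There are two cases.

- If $\|v\|_1>7\sqrt k\varrho$, then $Z(v)\ge\frac12\lambda\sqrt k\varrho-C_1\zeta/n>0$.
- Otherwise, $H(\varrho x)\ge\varrho^2\psi(x)$ and (10) give $Z(v)\ge c_1\kappa\varrho^2/4-3\lambda\sqrt k\varrho-C_1\zeta/n>0$.

Since $Z(0)\le0$, convexity bounds $Z$ below by a positive number on $\{\|v\|_2\ge\varrho\}$. By lower semicontinuity the objective attains its minimum inside the ball. Every solution of (2) then has $\|\hat\delta-\delta^*\|_2\le\varrho$. ∎

### A.4 Proof of Theorem 2

We verify (7) for $\Psi_{\rm env}$, with the weight $w$ of Section 3.3. Inliers and reference points have levels in $[\log\kappa,L]$. Put
$$\Phi^\circ=\frac1{n_p}\sum_{i\in G}a(u_i)+\frac{\nu_0}{n_q}\sum_jb(u_j).$$

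**Step 1: tangent bounds.** For $u\in[\log\kappa,L]$ and $M\in\mathcal M$, define
$$\operatorname{gain}_M(u)=\big[a(u)-w(u)(M+\gamma'-u)\big]_+,$$
$$\operatorname{cost}_M(u)=\big[b(M)-b(u)+\sigma(u)(u-M)\big]\mathbf 1\{u>M\}.$$
For every $s$,
$$a_M(s)\ge a(u)-w(u)(s-u)-\operatorname{gain}_M(u).\tag{11}$$
For $s<M+\gamma'$ this follows from convexity of $a$. For $s\ge M+\gamma'$ the right side is nonpositive.

Next let $E(t)=b_M(t)-b(u)-\sigma(u)(t-u)$. Let $\bar b$ be $b$ continued linearly beyond $L'$, with slope $\sigma(L')$. Then $b_M\ge\bar b$, the function $\bar b$ is convex, and $\bar b''\ge c$ on $[\log\kappa-1,(L+L')/2]$. Hence $E(t)\ge cH(t-u)$.

If $u>M$, then $E$ is nonincreasing to the left of $M$ and nondecreasing to the right. So $E(t)\ge\operatorname{cost}_M(u)$ in all cases. Combining the two bounds, for any $\eta\in(0,1)$,
$$b_M(t)\ge b(u)+\sigma(u)(t-u)+(1-\eta)\operatorname{cost}_M(u)+\eta cH(t-u).\tag{12}$$

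**Step 2: the cost pays for the gain.** Take $2\eta=\min\{\frac12,(\gamma'-\Gamma')/L\}$. We claim that
$$e^u\operatorname{gain}_M(u)\le(1-2\eta)\operatorname{cost}_M(u).\tag{13}$$
If $u\le M$, then monotonicity of $w$ and (4) at $v=M$ give
$$a(u)\le w(u)(M-u)+a(M)\le w(u)(M-u+\Gamma'),$$
so the gain is zero.

If $u>M$, then (4) at $v=u$ and $b(M)\ge b(0)$ give
$$e^u\big[a(u)-w(u)(M+\gamma'-u)\big]\le\operatorname{cost}_M(u)-(\gamma'-\Gamma')\sigma(u).$$
Since $0\le\operatorname{cost}_M(u)\le L\sigma(u)$, the claim follows.

**Step 3: a global lower bound.** Let $Y$ be a sum of independent variables with values in $[0,C/n]$. By Bernstein's inequality, with probability at least $1-2e^{-\zeta}$,
$$|Y-\mathbb EY|\le\tfrac\eta2\,\mathbb EY+C\zeta/n.\tag{14}$$
For each of the boundedly many $M$, apply this to
$$Y_p=\frac1{n_p}\sum_{i\in G}\operatorname{gain}_M(u_i),\qquad Y_q=\frac{\nu_0}{n_q}\sum_j\operatorname{cost}_M(u_j).$$
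By (9) and (13), $\mathbb EY_p\le(1-2\eta)\mathbb EY_q$. Since $(1+\frac\eta2)(1-2\eta)\le(1-\eta)(1-\frac\eta2)$, we obtain
$$Y_p\le(1-\eta)Y_q+C\zeta/n.$$

Sum (11) over $G$ and (12) over $X_q$, and use $a_M\ge0$ on $B$. For all $M$ and all $(s,t)\in\mathbb R^{n_p+n_q}$,
$$\Phi_M(s,t)\ge\Phi^\circ+\ell_w(s,t)+\frac c{n_q}\sum_jH(t_j-u_j)-\frac{C\zeta}n.\tag{15}$$
The right side is convex and does not depend on $M$. It is therefore also a lower bound for $\Psi_{\rm env}$.

**Step 4: the value at the truth.** Since $r\le e^u$, we have $P(u<-h)\le e^{-h}$. For $n\ge C\zeta$, it follows that $u_{\max}:=\max_{i\in G}u_i\ge-h$ with probability at least $1-e^{-\zeta}$.

Let $\hat M$ be the least grid point with $\hat M\ge u_{\max}$. Then $\hat M\le u_{\max}+h$. Every outlier thus has level at least $\hat M+\gamma'$ and contributes nothing to $\Phi_{\hat M}(\mathbf u)$. Hence
$$\Phi_{\hat M}(\mathbf u)\le\Phi^\circ+\bar\sigma L\,\frac{\nu_0}{n_q}\#\{j:u_j>\hat M\}.$$

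For each $M\in\mathcal M$, we have $e^u\ge1$ on $\{u>M\}$. So (9) and (14) give, simultaneously for all $M$ and with probability at least $1-Ce^{-\zeta}$,
$$\frac{\nu_0}{n_q}\#\{j:u_j>M\}\le\frac3{n_p}\#\{i\in G:u_i>M\}+\frac{C\zeta}n.$$
At $M=\hat M$ the count on the right is zero. Therefore
$$\Psi_{\rm env}(\mathbf u)\le\min_M\Phi_M(\mathbf u)\le\Phi^\circ+C\zeta/n.\tag{16}$$
Together, (15) and (16) give (7), and Theorem 1 applies. ∎

### A.5 Proof of Theorem 3

A *table* $I$ consists of finitely many inlier cells and one outlier cell $o$. Inlier cell $i$ has masses $p_i,q_i>0$, where $\sum_iq_i=1$ and $\nu_I:=\sum_ip_i<1$. The outlier cell has $p_o=1-\nu_I$ and $q_o=0$. The levels of the cells are
$$u_i=\log\frac{p_i}{\nu_0q_i},\qquad u_o=\gamma+\max_iu_i .$$

A *transfer* from a table $J$ to a table $I$ is a coupling of their $p$-masses together with a coupling of their $q$-masses. For each cell $i$ of $I$, let $s_i$ be the average $J$-level of the $p$-mass that it receives. For inlier cells, define $t_i$ in the same way from the $q$-mass. The *gap* in cell $i$ is $t_i-s_i$.

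A family of tables *covers* $I$ if some convex combination of transfers from its members to $I$ has a strictly positive gap in every inlier cell.

**Lemma 2.** Let $0\le\gamma<\Gamma(L)$. There is a finite family of tables that covers each of its members. Each member has $\nu_I\ge\nu_0$, has at least two distinct inlier levels, and has all inlier levels below $L$. The numbers $\nu_I$ can be made arbitrarily close to $\nu_0$.

The lemma is proved in Section A.6. We now deduce the theorem.

**The instances.** For a member $I$, let $(s_i,t_i)$ be the values given by its covering combination. For each inlier cell, choose two distinct numbers $y_i,y_i'\in(s_i,t_i)$. Also choose $y_o>s_o$.

Let $f$ be the identity on $\mathbb R^2$. Let $Q$ put mass $q_i/2$ on each of the points
$$(u_i,2y_i),\qquad(u_i,2y_i'),$$
both of which are regarded as belonging to cell $i$. With $\delta^*=(1,0)$, we have $r=p_i/(\nu_Iq_i)$ on cell $i$. Take $|G|=\lceil\nu_In_p\rceil$ and put all outliers at $(u_o,2y_o)$.

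The clearance is $\gamma$. Assumption 1 holds for large $n$, since $\nu\ge\nu_I\ge\nu_0$ and $\nu r=(\nu/\nu_I)\nu_0e^{u_i}$ with $u_i<L$. The support of $Q$ is finite and is not contained in a line. Hence Assumption 2 holds, with one $\kappa$ for the whole family.

Call a dataset *typical* if its cell frequencies in $X_p$ and $X_q$ are within $\eta$ of the masses in its table. For fixed $\eta>0$ and large $n$, this has probability at least $1-Ce^{-cn}$.

**The contradiction.** Let $c_*\le1/2$ and $\eta$ be small, and let $n$ be large, in terms of the family only. Suppose that every instance $I$ has a typical dataset and a penalty $\lambda_I\ge0$ for which (2) has solutions, all within distance $c_*$ of $\delta^*$.

For each instance, choose such a dataset and a solution $\hat\delta_I$. Let $V_I$ be the value of $F$ at its scores. Fix an instance $I$ with the largest $V_I$.

Consider a transfer from $J$ in the covering combination for $I$. Match the points of $J$'s dataset bijectively to those of $I$'s, separately in the two samples, so that the joint cell frequencies are within $O(\eta+1/n)$ of the couplings. To do so, reduce each entry of a coupling by $\eta$, stopping at zero, and round the resulting counts down. Then match the leftover points arbitrarily.

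The scores of $\hat\delta_J$ are within $O(c_*)$ of the levels of $J$. Apply three operations to them:

1. Move the scores to the matched positions in $I$'s dataset.
2. Average over all permutations that preserve the cells of $I$, within each sample.
3. Take the covering convex combination over the transfers.

By symmetry and quasi-convexity, the result $(\hat s,\hat t)$ satisfies
$$F(\hat s,\hat t)\le\max_JV_J=V_I.$$
On cell $i$, its entries are within $O(c_*+\eta+1/n)$ of $s_i$ and $t_i$ respectively.

Now let $\delta'=(0,\frac12)$. Its scores on $I$'s dataset are the numbers $y_i,y_i',y_o$. The strict inequalities defining these numbers give $s(\delta')\ge\hat s$ and $t(\delta')\le\hat t$ coordinatewise. By monotonicity,
$$F(s(\delta'),t(\delta'))\le V_I.$$
Also $\|\delta'\|_1=\frac12\le\|\hat\delta_I\|_1$. So $\delta'$ solves (2) on $I$'s dataset, although $\|\delta'-\delta^*\|_2>1$. This is a contradiction.

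Hence there is an instance on which the estimator fails for every typical dataset and every $\lambda\ge0$. ∎

### A.6 Proof of Lemma 2

**A ladder of levels.** Choose $\rho\in(1,2)$ and $\Lambda$ with $\gamma\rho^2<\Lambda<\Gamma(L)$. For an integer $N$, put $\Delta=L/(N+1)$ and
$$u_i=i\Delta,\qquad\bar q_i\propto e^{-u_i/2}\varphi_L(u_i),\qquad\bar p_i=\nu_0e^{u_i}\bar q_i\qquad(1\le i\le N).$$
Normalize so that $\sum_i\bar q_i=1$, and write $\bar p=\sum_i\bar p_i$.

The Riemann sums for (3) converge uniformly, and $\varphi_L$ is bounded away from zero. So for large $N$ and every $i$,
$$\Delta\Big(\sum_{j<i}\frac{\bar p_j}{\bar p_i}+\sum_{j>i}\frac{\bar q_j}{\bar q_i}\Big)=\frac{\Delta\sum_{j\ne i}e^{-|u_i-u_j|/2}\varphi_L(u_j)}{\varphi_L(u_i)}\ \ge\ \Lambda.\tag{17}$$

Fix such an $N$, and choose three more constants in order.

- Take $\tau>0$ with $\tau\bar p\le\min_i\bar p_i$ and $\tau\le\min_i\bar q_i$.
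- Take $x_0\in(0,1)$ so small that $\frac{1+x_0}{1-x_0}<\rho$ and $D:=2\log\frac{1+x_0}{1-x_0}<\Delta/3$.
- Put $\alpha_m=(1+\rho\tau)^m$ and $\beta_m=(1+\tau)^m$. Since $\rho>1$, we can take $K\ge1$ with
$$D\nu_0\alpha_K>2(D+\gamma)\beta_K\bar p.\tag{18}$$

The parameter $\varepsilon>0$ is chosen last, and is sufficiently small. All $O(\cdot)$ terms below refer to $\varepsilon\to0$ with the other parameters fixed.

**The tables.** For $0\le m\le K$, let $x=x_0+\varepsilon\alpha_m$. The table $I_m$ has the following inlier cells.

| cell | $p$-mass | $q$-mass | level |
|---|---|---|---|
| $-$ | $\nu_0(1-x)/2$ | $(1+x)/2$ | $-D/2+O(\varepsilon)$ |
| $+$ | $\nu_0(1+x)/2$ | $(1-x)/2-\varepsilon\beta_m$ | $D/2+O(\varepsilon)$ |
| ladder cell $i$ | $\varepsilon\beta_m\bar p_i$ | $\varepsilon\beta_m\bar q_i$ | $i\Delta$ |

The table $A$ is obtained by replacing $\alpha_m$ and $\beta_m$ by $0$. It has no ladder cells, its inlier levels are $\pm D/2$, and its outlier level is $D/2+\gamma$.

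We have $\nu_A=\nu_0$ and $\nu_{I_m}=\nu_0+O(\varepsilon)$ with $\nu_{I_m}>\nu_0$. All inlier levels are below $L$. It remains to show that $\{A,I_0,\dots,I_K\}$ covers each of its members.

The *monotone transfer* lays out the cells of both tables on $[0,1]$ in increasing order of level, and couples equal positions. This is done separately for $p$ and $q$.

**(a) The monotone transfer from $A$ to $I_m$.** Each ladder cell receives its $p$-mass from the outlier cell of $A$, and its $q$-mass from cell $+$ of $A$.

Cell $-$ receives everything from cell $-$, except for $q$-mass $\varepsilon\alpha_m/2$ from cell $+$. Cell $+$ receives everything from cell $+$, except for $p$-mass $\nu_0\varepsilon\alpha_m/2$ from cell $-$. The gaps are therefore
$$-\gamma\ \text{ on the ladder},\qquad\frac{D\varepsilon\alpha_m}{1+x}\ \text{ on cells }\pm.\tag{19}$$

**(b) The monotone transfer from $I_{m+1}$ to $I_m$.** In the $p$-layout, both ladders start at $\nu_0$, and the ladder of $I_{m+1}$ is stretched by the factor $1+\tau$. Ladder cell $i$ therefore receives the fraction $\tau\sum_{j<i}\bar p_j/\bar p_i\le1$ of its $p$-mass from lower ladder cells, and the rest from cell $i$.

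In the $q$-layout, both ladders end at $1$. Cell $i$ receives the fraction $\tau\sum_{j>i}\bar q_j/\bar q_i\le1$ of its $q$-mass from higher ladder cells, and the rest from cell $i$. Ladder levels are the same in both tables and are $\Delta$ apart. By (17), the gap in cell $i$ is at least $\tau\Lambda$.

The parameter $x$ of $I_{m+1}$ exceeds that of $I_m$ by $\varepsilon\rho\tau\alpha_m$. Cell $-$ receives $p$-mass $\nu_0\varepsilon\rho\tau\alpha_m/2$ from cell $+$, and everything else from cell $-$. Cell $+$ receives all its $p$-mass from cell $+$. It receives $q$-mass $\varepsilon\rho\tau\alpha_m/2$ from cell $-$, and the rest from cell $+$ or higher. So the gaps are at least
$$\tau\Lambda\ \text{ on the ladder},\qquad-\frac{D\varepsilon\rho\tau\alpha_m}{1-x_0}-O(\varepsilon^2)\ \text{ on cells }\pm.\tag{20}$$

**Covering $I_m$ for $m<K$.** Combine (a) and (b) with weights proportional to $\tau\rho^2$ and $1$. Before normalization, the gap on the ladder is at least $\tau(\Lambda-\gamma\rho^2)>0$. On cells $\pm$ it is at least
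$$D\varepsilon\rho\tau\alpha_m\Big(\frac\rho{1+x_0}-\frac1{1-x_0}\Big)-O(\varepsilon^2),$$
which is positive for small $\varepsilon$.

**Covering $I_K$.** Modify transfer (a) as follows. The ladder receives $p$-mass $\varepsilon\beta_K\bar p$ from the outlier cell of $A$. Exchange this with an equal amount of the $p$-mass that cell $+$ receives from cell $-$. By (18), enough such mass is available.

Each ladder cell now has gap $D>0$. The gap of cell $-$ is unchanged. The gap of cell $+$ becomes
$$\frac\varepsilon{1+x}\Big(D\alpha_K-\frac{2(D+\gamma)\beta_K\bar p}{\nu_0}\Big),$$
which is positive by (18).

**Covering $A$.** We transfer from $I_0$, for which $\alpha_0=\beta_0=1$. Couple the $p$-masses monotonically. Then cell $-$ of $A$ receives $p$-mass $\nu_0\varepsilon/2$ from cell $+$ and the rest from cell $-$. Cell $+$ of $A$ receives $p$-mass only from cell $+$.

For the $q$-masses, give each inlier cell of $A$ half of the ladder, which is mass $\varepsilon/2$. Fill the rest of cell $-$ from cell $-$ of $I_0$. Cell $+$ then receives all of cell $+$ of $I_0$, together with the remaining mass $\varepsilon$ of cell $-$.

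Ladder levels are at least $\Delta$. The gaps in cells $-$ and $+$ are therefore at least
$$\varepsilon\Big(\frac\Delta{1+x_0}-\frac D{1-x_0}\Big)-O(\varepsilon^2)\qquad\text{and}\qquad\varepsilon\,\frac{\Delta-5D/2}{1-x_0}-O(\varepsilon^2).$$
Both are positive for small $\varepsilon$, because $\Delta>3D$ and $\frac{1+x_0}{1-x_0}<2$.

Only finitely many strict inequalities are required, so one sufficiently small $\varepsilon$ satisfies them all. ∎

### A.7 Proof of Proposition 2

**Part 1.** Let
$$\Psi(s,t)=-\frac1{n_p}\sum_{i\le\nu n_p}s_{(i)}+\frac{\nu_0}{n_q}\sum_je^{t_j}.$$
Minimizing over a common shift gives $F_\nu$ plus a constant. The first term is at least $-\frac1{n_p}\sum_{i\in G}s_i$, with equality at $\mathbf u$ because $\gamma\ge0$. Also $e^t-e^u-e^u(t-u)\ge cH(t-u)$ for $u\ge\log\kappa$. So (7) holds with $w\equiv1$, and Theorem 1 applies.

**Part 2.** Repeat the construction of Section 3.3 with any $L'>L$ and any mesh $h<\gamma$. Increase the slope to
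$$\bar\sigma=\sigma(L')+\frac{4Ra(0)}{\nu_0\gamma'},$$
and take $\Psi=\min_M\Phi_M$, without passing to the envelope. This function is nonnegative, lower semicontinuous, symmetric and monotone. Step 4 of Section A.4 still gives $\Psi(\mathbf u)\le\Phi^\circ+C\zeta/n$.

We use the relative Vapnik–Chervonenkis inequalities [17, Section 5] in the following form. For $m\ge2$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-\zeta}$, the empirical and true probabilities of every halfspace are each at most twice the other plus $C(d\log m+\zeta)/m$.

Since $\nu P\le RQ$ and $\zeta\ge d\log n$, every halfspace $W$ in feature space then satisfies
$$\frac{\#(G\cap W)}{n_p}\le4R\,\frac{\#(X_q\cap W)}{n_q}+\frac{C\zeta}n.$$

For scores that are affine in $f$, let $W$ be the halfspace where the score is at least $M+\gamma'$. Pointwise,
$$a_M\ge a-a(0)\mathbf 1_W,\qquad b_M\ge\bar b+\frac{4Ra(0)}{\nu_0}\mathbf 1_W.$$
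Hence
$$\Phi_M(s,t)\ge\frac1{n_p}\sum_{i\in G}a(s_i)+\frac{\nu_0}{n_q}\sum_j\bar b(t_j)-\frac{C\zeta}n.$$
Convexity of $a$ and the curvature bound for $\bar b$ in Section A.4 now give (7), and Theorem 1 applies. ∎
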